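\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bx}{\mathrm{Box}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Maximizing Local Submodular Functions Without a Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set function on the nodes of a network is \emph{local} if the marginal value of every node depends only on its neighbors. Kawarabayashi and Schwartzman showed that a nonnegative local submodular function can be maximized within an expected factor of $1/2$ in $O(c)$ rounds of the CONGEST model, given a legal $c$-coloring. On general graphs this is linear in the maximum degree $\Delta$. For Max-DiCut they also obtained the factor $1/2-\epsilon$ in $O(1/\epsilon)$ rounds.

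We reduce the dependence on both $\Delta$ and $\epsilon$ to polylogarithmic, for every nonnegative local submodular function. We obtain an expected $(1/2-\epsilon)$-approximation in $O(\log^2(1/\epsilon))$ rounds with messages of $O(\log(1/\epsilon))$ bits. When $\Delta$ is known, we obtain an expected $(1/2+\Omega(\Delta^{-3}))$-approximation in $O(\log^2\Delta)$ CONGEST rounds. These algorithms use no coloring, no shared randomness and no global aggregation. As usual in this model, local computation is unrestricted.

Our main tool is a deterministic procedure that steers many runs of continuous double greedy to a single fractional point. Rounding this point also raises the deterministic ratio from $1/3$ to $1/2-\epsilon$. This takes $O(c)$ further rounds given a legal $c$-coloring, or $O(1/\epsilon+\log^* n)$ rounds for sums of nonnegative submodular terms on cliques of bounded size, such as weighted Max-DiCut.
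\end{abstract}

\section{Introduction}
A standard way to distribute a greedy algorithm is to color the network and let the color classes act in turn. The sequential analysis carries over, and the price is one round for each color. Kawarabayashi and Schwartzman~\cite{KS18} made this into a general framework and applied it to the double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz~\cite{BFNS15}. Their theorem covers all nonnegative submodular \emph{local utility functions}, in which a node can determine its marginal value from the choices of its neighbors. Given a legal $c$-coloring, it yields a randomized $1/2$-approximation and a deterministic $1/3$-approximation in $O(c)$ rounds.

A graph of maximum degree $\Delta$ may need $\Delta+1$ colors. For cut functions, \cite{KS18} avoid this cost by deleting a small fraction of the edge weight, after which few colors suffice. This step needs the objective to be a sum over edges, and most local submodular functions are not. Examples are hypergraph cuts and sums of balance terms $\min\{|X\cap Q|,|X^{c}\cap Q|\}$, where the hyperedges and the sets $Q$ are large cliques of the network. Can every local submodular function be approximated within $1/2$ much faster than by visiting the color classes?

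We show that $O(\log^2\Delta)$ rounds suffice, even for an expected ratio slightly above $1/2$. For the ratio $1/2-\epsilon$, we need only $O(\log^2(1/\epsilon))$ rounds on any graph. Table~\ref{tab:results} lists the results.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lccccr@{}}
\toprule
Objective & Our ratio & Our time & Ratio in \cite{KS18} & Time in \cite{KS18} & Type\\
\midrule
Local & $\frac12+\Omega(\Delta^{-3})$ & $O(\log^2\Delta)$ & $\frac12$ & $O(c)$ & rand.\\[2pt]
Local & $\frac12-\epsilon$ & $O(\log^2\frac1\epsilon)$ & $\frac12-\epsilon$ ($\dagger$) & $O(\epsilon^{-1})$ & rand.\\[2pt]
Local & $\frac12-\epsilon$ & $O(c+\log^2\frac1\epsilon)$ & $\frac13$ & $O(c)$ & det.\\[2pt]
Rank $q$ & $\frac12-\epsilon$ & $O(q^2\epsilon^{-1}+\log^* n)$ & $\frac13-\epsilon$ ($\dagger$) & $O(\epsilon^{-2}+\log^* n)$ & det.\\
\bottomrule
\end{tabular}
\caption{Maximizing nonnegative submodular functions in CONGEST, for $\epsilon\ge n^{-O(1)}$. Bounds involving $c$ assume a given legal $c$-coloring, and our first bound assumes that $\Delta$ is known. A function has rank $q$ if it is a sum of nonnegative submodular terms on cliques of at most $q$ nodes. ($\dagger$) For weighted Max-DiCut only, which has rank $2$.}
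\label{tab:results}
\end{table}

\subsection{Tools and results}
Let $F$ be the multilinear extension of a nonnegative local submodular function $f$. Our main result, Theorem~\ref{thm:main}, is a deterministic algorithm that computes a point $x\in[0,1]^V$ with
\[
F(x)\ \ge\ \Big(\frac12-\epsilon\Big)\max f+\frac{f(\emptyset)+f(V)}4
\]
in $O(\log^2(1/\epsilon))$ rounds. It is important that the output is one point. The nodes know only marginal values, and comparing two candidate solutions may require communication across the whole network.

We start from continuous double greedy~\cite{CFK19,ENV18}, which shrinks a box from the unit cube to a point. The center of the box moves in a direction determined by the gradients of $F$ at the lowest and highest corners. To finish in few rounds we must take long steps. However, the gradients may change abruptly during a step, and a node cannot foresee this because its neighbors move at the same time.

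We therefore follow several boxes with a common center. The radius of box number $\ell$ lags $\ell$ steps behind that of box number $0$. We move the center according to an average over these boxes, with geometrically decreasing weights. Submodularity makes this average stable: one step changes it only slightly, and a node can correct the resulting error in its next step. The analysis shows that at least one of the boxes certifies the approximation ratio. The nodes never have to learn which one, since all boxes end near the same point.

To make the lag harmless at both ends, the steps must be very short there. We let the step lengths first grow and then decay geometrically. Different boxes then shrink at slightly different speeds, which causes a second error. We show that this error satisfies a contracting recurrence. Both errors are paid for by a quadratic surplus in the double greedy inequality.

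The term $(f(\emptyset)+f(V))/4$ lets us continue a partial run of the discrete double greedy algorithm. We show that two rounds of discrete steps, on sparse random sets of nodes, gain an $\Omega(\Delta^{-3})$ fraction of the optimum. Choosing $\epsilon$ below this gain gives a ratio above $1/2$ (Theorem~\ref{thm:beyond}). The deterministic results (Theorems~\ref{thm:detcolor} and~\ref{thm:detrank}) follow from Theorem~\ref{thm:main} by known rounding methods.

Our constants are large, and the nodes compute exact expectations over their neighborhoods. The $O(c)$ bound of~\cite{KS18} remains faster if a legal coloring with very few colors is supplied. We do not know whether the square in our running times is necessary.

\subsection{Previous research}
\noindent\textbf{Submodular maximization:}
Feige, Mirrokni and Vondr\'ak~\cite{FMV11} gave constant-factor algorithms for the unconstrained problem and showed that no constant above $1/2$ is achievable with polynomially many value queries. Double greedy attains $1/2$~\cite{BFNS15}, and we use its potential function throughout.

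Chen, Feldman and Karbasi~\cite{CFK19} and Ene, Nguyen and Vladu~\cite{ENV18} reach $1/2-\epsilon$ in $\tilde O(1/\epsilon)$ rounds of parallel value queries. From this line of work we take the continuous process and the idea of starting slightly inside the cube. Li, Liu and Vondr\'ak~\cite{LLV20} exploit a quadratic surplus of double greedy for a different purpose. A recent preprint~\cite{Const27} reduces the number of query rounds to $O(\log(1/\epsilon))$, and to a constant in expectation. In the query model a central processor sees values of $f$. These are global quantities, so a bound on query rounds does not by itself bound communication rounds. Our use of a prediction that is corrected one step later is in the spirit of optimistic online learning~\cite{RS13}.

\smallskip\noindent\textbf{Cut problems:}
Censor-Hillel, Levy and Shachnai~\cite{CLS17} distributed double greedy for Max-DiCut in $\tilde O(\Delta+\log^* n)$ rounds, and \cite{KS18} generalized and accelerated their algorithms. Saxena, Singer, Sudan and Velusamy~\cite{SSSV25} use a deterministic fractional version for Max-DiCut, whose radius is the number of colors. Bamas and Esperet~\cite{BE19} show that deterministic constant-factor approximation of Max-DiCut requires $\Omega(\log^* n)$ rounds.

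\smallskip\noindent\textbf{Derandomization:}
Combining conditional expectations with a weighted defective coloring is due to~\cite{KS18}. Ghaffari and Kuhn~\cite{GK21} reduced the number of colors, and Faour et al.~\cite{FGGKR23} developed a general rounding method for pairwise objectives. For Max-DiCut itself, the bound of Theorem~\ref{thm:detrank} can also be assembled from~\cite{SSSV25} and~\cite{GK21}. We claim no new rounding technique.

\section{Preliminaries}
\noindent\textbf{The model:}
The network is a graph $G=(V,E)$ with $n$ nodes, which have distinct $O(\log n)$-bit identifiers. In each synchronous round of the CONGEST model, a node may send $O(\log n)$ bits to each neighbor. Local computation is unrestricted and random bits are private. All nodes know the parameter $\epsilon\in(0,1/2)$. Our messages have $O(\log(1/\epsilon))$ bits, so in statements about CONGEST we assume $\epsilon\ge n^{-O(1)}$.

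\smallskip\noindent\textbf{Local submodular functions:}
For $f:2^V\to\mathbb R$ write $\partial_v f(X)=f(X\cup\{v\})-f(X\setminus\{v\})$. The function is \emph{submodular} if $\partial_vf(X)\ge\partial_vf(Y)$ whenever $X\subseteq Y$. It is \emph{local} if $\partial_v f(X)$ depends only on $X\cap N(v)$, where $N(v)$ is the set of neighbors of $v$. The input of $v$ is the function $\partial_vf$. This is the notion of a local utility function from~\cite{KS18}, for binary variables.

From now on $f$ is nonnegative, local and submodular. Fix a maximizer $O$ and let $\OPT=f(O)$. Let $o_v=1$ for $v\in O$ and $o_v=-1$ otherwise. We write $t^+=\max\{t,0\}$. Products, absolute values and inequalities of vectors are coordinatewise.

\smallskip\noindent\textbf{The multilinear extension:}
For $x\in[0,1]^V$, let $F(x)$ be the expected value of $f$ on a set that contains each $v$ independently with probability $x_v$. Then $0\le F\le\OPT$, and $v$ can compute $\partial_vF(x)$ from the coordinates of its neighbors. All second derivatives $\partial_{uv}F$ are nonpositive, and they vanish unless $u$ and $v$ are adjacent. In particular, $F$ is concave along nonnegative directions. The following bounds are standard.

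\begin{lemma}\label{lem:basic}
Let $0<\xi\le1/2$.
\begin{enumerate}
\item[(a)] If $x\in[\xi,1-\xi]^V$, then $\sum_v(\partial_vF(x))^+$ and $\sum_v(-\partial_vF(x))^+$ are each at most $\OPT/\xi$.
\item[(b)] If $x$ equals $1-\xi$ on $X$ and $\xi$ elsewhere, then $F(x)\ge(1-\xi)^2f(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I=\{v:\partial_vF(x)>0\}$. Concavity gives $\xi\sum_{v\in I}\partial_vF(x)\le F(x)-F(x-\xi\one_I)\le\OPT$. The second sum is symmetric. For (b), concavity and nonnegativity give $F((1-\xi)\one_X)\ge(1-\xi)f(X)$, and then $F(x)\ge(1-\xi)F((1-\xi)\one_X)$.
\end{proof}

\noindent\textbf{Boxes:}
Let $\Bx(m,\rho)=\{x:\norm{x-m}_\infty\le\rho\}$. For a box inside the unit cube, define the following vector-valued functions of $(m,\rho)$:
\[
a=\nabla F(m-\rho\one),\quad b=-\nabla F(m+\rho\one),\quad s=a+b,\quad d=a-b,\quad g=\max\{a,b\}.
\]
Passing to a sub-box cannot increase $a$, $b$, $s$ or $g$. Since $s(m,0)=0$, we have
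\begin{equation}\label{eq:sdg}
s\ge0,\qquad 2g=s+|d|,\qquad |d(m,\rho)-d(m,0)|\le s(m,\rho).
\end{equation}
The symmetric matrix $M_{uv}(m,\rho)=|\partial_{uv}F(m-\rho\one)|+|\partial_{uv}F(m+\rho\one)|$ satisfies
\begin{equation}\label{eq:M}
\Big|\frac{\partial a_v}{\partial m_u}\Big|+\Big|\frac{\partial b_v}{\partial m_u}\Big|=M_{uv},\qquad \sum_uM_{uv}=\frac{\partial s_v}{\partial\rho}.
\end{equation}
The double greedy potential of a box is
\[
\Phi(m,\rho)=F(m+\rho o)+\tfrac12\big(F(m-\rho\one)+F(m+\rho\one)\big).
\]
We use the continuous form of the inequality of~\cite{BFNS15}.

\begin{lemma}\label{lem:dg}
Suppose that the center of a box moves with velocity $\mu$ and its radius decreases at a rate $\omega\ge\norm{\mu}_\infty$. Then
\[
2\,\frac{d\Phi}{dt}\ \ge\ \sum_v\big(2d_v\mu_v-o_v(\omega d_v-s_v\mu_v)\big).
\]
\end{lemma}
\begin{proof}
The point $m+\rho o$ lies in the box, so $-b_v\le\partial_vF(m+\rho o)\le a_v$. Hence $o_v\partial_vF(m+\rho o)\le(s_v+o_vd_v)/2$. Coordinate $v$ of this point has velocity $-o_v(\omega-o_v\mu_v)$, and $\omega-o_v\mu_v\ge0$. Thus the derivative of $2F(m+\rho o)$ is at least $-\sum_v(\omega-o_v\mu_v)(s_v+o_vd_v)$. The derivative of $F(m-\rho\one)+F(m+\rho\one)$ equals $\sum_v(d_v\mu_v+s_v\omega)$. Adding the two proves the claim.
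\end{proof}

\noindent\textbf{Graph coloring:}
A coloring is \emph{legal} if no edge is monochromatic. Only Section~\ref{sec:det} uses colorings. There we need the following case of \cite[Lemma 2.3]{GK21}.

\begin{lemma}[Ghaffari and Kuhn]\label{lem:gk}
Given nonnegative edge weights and an integer $c\ge1$, a $c$-coloring in which the monochromatic edges carry at most a $2/c$ fraction of the total weight can be computed deterministically in $O(c+\log^*n)$ CONGEST rounds.
\end{lemma}

\section{Double greedy with lags}
We first fix a schedule of radii, which depends only on $\epsilon$. Let
\begin{gather*}
\gamma=10^{-4},\qquad T=\lceil\ln(38/\epsilon)\rceil,\qquad \eta=e^{-T},\qquad \beta=8^{-T},\\
L=2T/\gamma,\qquad \delta=\gamma/L,\qquad K=2T/\delta=4T^2/\gamma^2 .
\end{gather*}
There are $K$ steps and $L$ lags, and $\beta\le\eta^2$ is the precision of a message. The step lengths and radii are
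\[
\omega_i=\kappa\exp\big(-\delta\,|i^+-K/2|\big)\quad(-L\le i<K),\qquad
\rho_i=\sum_{j=i}^{K-1}\omega_j\quad(-L\le i\le K),
\]
where $\kappa$ is chosen so that $\rho_{-L}=1/2-\eta$. Note that $\omega_i=\kappa\eta$ for all $i\le0$. For $t\in[0,1]$ write $\rho_i(t)=\rho_i-t\omega_i$. Let $\pi_\ell=\gamma(1-\gamma)^\ell$ for $\ell\ge0$, and let $\nu=\sum_{\ell\ge L}\pi_\ell=(1-\gamma)^L\le\eta^2$.

The center starts at $m_0=\frac12\one$. In step $k=0,\dots,K-1$ the nodes choose $y_k\in[-\frac34,\frac34]^V$, and the center moves to $m_{k+1}=m_k+\omega_ky_k$. For $0\le\ell<L$, the \emph{run with lag $\ell$} is the sequence of boxes $\Bx(m_k,\rho_{k-\ell})$, $0\le k\le K$.

\begin{lemma}\label{lem:geo}
We have $\rho_0\ge1/2-2\eta$ and $\rho_{K-L}\le\eta$, and all centers lie in $[\frac18,\frac78]^V$. For $0\le k<K$ and $0\le\ell\le L$,
\begin{equation}\label{eq:ratio}
\tfrac34\le e^{-\gamma}\le\omega_{k-\ell}/\omega_k\le e^\gamma,\qquad\text{and so}\qquad|\omega_{k-\ell}-\omega_k|\le2\gamma\omega_k .
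\end{equation}
If moreover $\ell<L$ and $z$ lies on the segment $[m_k,m_{k+1}]$, then
\begin{equation}\label{eq:nest}
\Bx(z,\rho_{k-\ell})\subseteq\Bx(m_k,\rho_{k-\ell-1})\subseteq[\eta,1-\eta]^V .
\end{equation}
\end{lemma}
\begin{proof}
Consecutive step lengths differ by a factor of at most $e^\delta$, and $L\delta=\gamma$. This gives \eqref{eq:ratio}. The $L$ steps starting at $K/2$ have total length at most $1/2$, so $L\kappa\le e^\gamma/2$. Hence $\rho_{-L}-\rho_0=L\kappa\eta\le\eta$ and $\rho_{K-L}\le L\kappa\eta e^\gamma\le\eta$. Each coordinate of the center travels at most $\frac34\rho_0\le\frac38$.

The first inclusion holds because $\norm{z-m_k}_\infty\le\frac34\omega_k\le\omega_{k-\ell-1}$. The second follows from $\norm{m_k-m_0}_\infty\le\sum_{j=0}^{k-1}\omega_{j-L}=\rho_{-L}-\rho_{k-L}$ and $\rho_{k-\ell-1}\le\rho_{k-L}$.
\end{proof}

For a curve $z:[0,1]\to[m_k,m_{k+1}]$, we average over the lags as follows:
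\begin{align*}
A_k[z]&=\sum_{\ell=0}^{L-1}\pi_\ell\,\omega_{k-\ell}\int_0^1d\big(z(t),\rho_{k-\ell}(t)\big)\,dt,\\
S_k[z]&=\omega_k\sum_{\ell=0}^{L-1}\pi_\ell\int_0^1s\big(z(t),\rho_{k-\ell}(t)\big)\,dt .
\end{align*}
We write $A_k,S_k$ for the constant curve $z(t)=m_k$, and $A_k',S_k'$ for the curve $z(t)=m_k+t\omega_ky_k$ that the center really follows. The unprimed values are predictions, available before $y_k$ is chosen.

When Lemma~\ref{lem:dg} is averaged over the runs, the unknown signs $o$ are multiplied by $\sum_k(A'_k-S'_ky_k)$. Algorithm~\ref{alg:main} tries to cancel this vector. It chooses $y_k$ from the predictions, and adds the prediction error to the target of the next step.

\begin{algorithm}[htbp]
\caption{\texttt{LaggedGreedy}$(\epsilon)$, at node $v$}\label{alg:main}
\DontPrintSemicolon
$m_{0,u}=1/2$ for $u\in N(v)\cup\{v\}$, and $e_{0,v}=0$\;
\For{$k$ from $0$ to $K-1$}{
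$P_{k,v}=A_{k,v}+e_{k,v}$\;
let $h$ be the largest integer multiple of $\beta$ with $h\le3/4$ and $S_{k,v}h\le|P_{k,v}|$\;
$y_{k,v}=h\cdot\mathrm{sign}(P_{k,v})$, where $\mathrm{sign}(0)=0$\;
send $y_{k,v}$ to all neighbors\;
$m_{k+1,u}=m_{k,u}+\omega_ky_{k,u}$ for $u\in N(v)\cup\{v\}$\;
$e_{k+1,v}=(A'_{k,v}-A_{k,v})-(S'_{k,v}-S_{k,v})\,y_{k,v}$\;
}
return $m_{K,v}$\;
\end{algorithm}

By locality, $v$ can compute all of these quantities. The algorithm takes $K=O(\log^2(1/\epsilon))$ rounds, and its messages have $O(T)$ bits. Since $3/4$ is a multiple of $\beta$, in every step and every coordinate we have
\begin{equation}\label{eq:rule}
Py\ge0,\qquad S|y|\le|P|,\qquad\text{and either}\quad|y|=\tfrac34\quad\text{or}\quad|P-Sy|\le\beta S .
\end{equation}

\subsection{Stability of the averages}
The analysis uses a few more vectors. Let $r=g(m_0,\rho_{-L})$ and $R_k=\nu\omega_kr$. By \eqref{eq:nest}, $g\le r$ on every box that we consider. Define
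\begin{align*}
B_k[z]&=\omega_k\sum_{\ell=0}^{L-1}\pi_\ell\int_0^1d\big(z(t),\rho_{k-\ell}(t)\big)\,dt,\qquad C_k[z]=A_k[z]-B_k[z],\\
D_k[z]&=\omega_k\sum_{\ell=0}^{L-1}\pi_\ell\int_0^1g\big(z(t),\rho_{k-\ell}(t)\big)\,dt+R_k .
\end{align*}
Primed and unprimed symbols have the same meaning as before. A hat, as in $\hat D_k$, refers to the constant curve $z(t)=m_{k+1}$. The vector $C_k$ is the error caused by the different speeds of the runs, and $D_k$ is the scale on which we measure errors. If $r_v=0$, then coordinate $v$ of all these vectors vanishes, and so do $e_{k,v}$ and $y_{k,v}$. We omit such nodes from the sums below. For all other nodes $D_{k,v}>0$.

From \eqref{eq:sdg} and \eqref{eq:ratio} we get
\begin{equation}\label{eq:size}
S_k\le2D_k,\qquad|B_k|\le2D_k,\qquad|C_k|\le4\gamma D_k,\qquad 2D_k\le3S_k+|B_k|+2R_k .
\end{equation}
For the last bound, write $\langle\cdot\rangle$ for the weighted integral that defines $S_k=\langle s\rangle$ and $B_k=\langle d\rangle$. Applying the third part of \eqref{eq:sdg} twice gives $\langle|d|\rangle\le\langle s\rangle+\langle1\rangle|d(m_k,0)|\le2S_k+|B_k|$. Now use $2g=s+|d|$.

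We first show that one step has little effect on the averages.

\begin{lemma}\label{lem:stable}
For each step $k$ there is a vector $U_k$ with
\[
0\le U_k\le3\gamma D_k,\qquad\sum_v\frac{U_{k,v}^2}{D_{k,v}}\le9\gamma^2\sum_vD_{k,v}y_{k,v}^2,
\]
such that for every curve $z$ in $[m_k,m_{k+1}]$, each of $|S_k[z]-S_k|$, $|B_k[z]-B_k|$ and $|D_k[z]-D_k|$ is at most $U_k$, and $|C_k[z]-C_k|\le2\gamma U_k$.
\end{lemma}
\begin{proof}
Let $z_\theta=m_k+\theta\omega_ky_k$, and define
\[
J_{uv}=\omega_k^2\int_0^1\sum_{\ell=0}^{L-1}\pi_\ell\int_0^1M_{uv}\big(z_\theta,\rho_{k-\ell}(t)\big)\,dt\,d\theta,\qquad U_{k,v}=\sum_uJ_{uv}|y_{k,u}| .
\]
Fix a radius $\rho$ and move the center from $m_k$ to any point of the segment. By \eqref{eq:M}, each of $s_v,d_v,g_v$ changes by at most $\omega_k\int_0^1\sum_uM_{uv}(z_\theta,\rho)|y_{k,u}|\,d\theta$. Averaging gives the bounds for $S$, $B$ and $D$. Together with \eqref{eq:ratio}, it also gives the bound for $C$.

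We claim that $\sum_uJ_{uv}\le3\gamma D_{k,v}$. Let $h_\ell=\int_0^1g_v(m_k,\rho_{k-\ell}(t))\,dt$ for $0\le\ell<L$, and let $h_\ell=r_v$ for $\ell\ge L$. Then
\begin{equation}\label{eq:Dseries}
D_{k,v}=\omega_k\sum_{\ell\ge0}\pi_\ell h_\ell .
\end{equation}
Fix $\theta$ and let $\sigma_\ell=s_v(z_\theta,\rho_{k-\ell})$ for $-1\le\ell<L$. This sequence is nonnegative and nondecreasing. For $0\le\ell<L$, \eqref{eq:nest} gives $\sigma_\ell\le2g_v(m_k,\rho_{k-\ell-1})\le2h_{\ell+2}$, and \eqref{eq:M} gives
\[
\int_0^1\sum_uM_{uv}\big(z_\theta,\rho_{k-\ell}(t)\big)\,dt=\frac{\sigma_\ell-\sigma_{\ell-1}}{\omega_{k-\ell}}\le\frac{e^\gamma}{\omega_k}(\sigma_\ell-\sigma_{\ell-1}).
\]
We sum by parts, using $\pi_\ell-\pi_{\ell+1}=\gamma\pi_\ell$ and $\pi_L=\gamma\nu$:
\[
\sum_{\ell=0}^{L-1}\pi_\ell(\sigma_\ell-\sigma_{\ell-1})
\le\gamma\sum_{\ell=0}^{L-1}\pi_\ell\sigma_\ell+\gamma\nu\sigma_{L-1}
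\le2\gamma\sum_{\ell\ge0}\pi_\ell h_{\ell+2}
\le\frac{2\gamma D_{k,v}}{(1-\gamma)^2\omega_k}.
\]
The claim follows because $2e^\gamma(1-\gamma)^{-2}\le3$.

The claim gives $U_k\le3\gamma D_k$. By Cauchy--Schwarz it also gives $U_{k,v}^2/D_{k,v}\le3\gamma\sum_uJ_{uv}y_{k,u}^2$. To finish, sum over $v$ and apply the claim once more, using the symmetry of $J$.
\end{proof}

Next we compare consecutive steps. Drop the term $\ell=0$ from the series \eqref{eq:Dseries} for $D_{k+1}$ and shift the index by one. What remains is, term by term, at least $(1-\gamma)\omega_{k+1}/\omega_k$ times the corresponding series for $\hat D_k$. Thus, for $k<K-1$,
\begin{equation}\label{eq:decay}
D_{k+1}\ge e^{-\delta}(1-\gamma)(D_k-U_k)\ge D_k/2 .
\end{equation}

From here on, $\sum$ without indices ranges over all steps $0\le k<K$ and all nodes. For a sequence of vectors $h$, let
\[
\norm{h}^2=\sum Dh^2,\qquad\norm{h}_*^2=\sum h^2/D .
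\]
Lemma~\ref{lem:stable} gives $|e_{k+1}|\le(1+2\gamma+\frac34)U_k\le2U_k$ for every step $k$. With \eqref{eq:decay} and $e_0=0$, we obtain
\begin{equation}\label{eq:err}
\norm{U}_*\le3\gamma\norm{y},\qquad\norm{e}_*\le9\gamma\norm{y},\qquad|e_k|\le12\gamma D_k\quad(0\le k<K).
\end{equation}

The bound on $C$ in \eqref{eq:size} is too weak for our purpose, because it does not shrink when the center hardly moves. The geometric weights give a better one.

\begin{lemma}\label{lem:C}
$\norm{C}_*\le90\gamma\norm{y}+6\gamma\norm{B}_*+30\gamma\norm{R}_*$.
\end{lemma}
\begin{proof}
We have $C_0=0$, since $\omega_i=\omega_0$ for $i\le0$. Let $k<K-1$ and write $\bar d_i=\int_0^1d(m_{k+1},\rho_i(t))\,dt$. In the sum
\[
C_{k+1}=\sum_{\ell=0}^{L-1}\pi_\ell(\omega_{k+1-\ell}-\omega_{k+1})\,\bar d_{k+1-\ell}
\]
the term $\ell=0$ vanishes. Shifting the index therefore gives the identity
\[
C_{k+1}=(1-\gamma)\Big(\hat C_k+\big(1-\tfrac{\omega_{k+1}}{\omega_k}\big)\hat B_k\Big)-\pi_L(\omega_{k+1-L}-\omega_{k+1})\,\bar d_{k+1-L}.
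\]
The last term has absolute value at most $\gamma\nu\cdot2\gamma\omega_{k+1}\cdot2r\le5(1-\gamma)\gamma^2R_k$. Also $|1-\omega_{k+1}/\omega_k|\le2\delta\le\gamma^2$. By Lemma~\ref{lem:stable},
\[
|C_{k+1}|\le(1-\gamma)\big(|C_k|+3\gamma U_k+\gamma^2|B_k|+5\gamma^2R_k\big).
\]
We have $\sqrt{e^\delta(1-\gamma)}\le1-\gamma/3$, and $(1-t)^{-1/2}\le1+t$ for $0\le t\le1/2$. So \eqref{eq:decay} implies
\[
\frac{1-\gamma}{\sqrt{D_{k+1}}}\le\Big(1-\frac\gamma3\Big)\frac{1+U_k/D_k}{\sqrt{D_k}} .
\]
We combine the last two inequalities. For the term $|C_k|$ we use $|C_k|U_k/D_k\le4\gamma U_k$, and for the other terms we use $1+U_k/D_k\le2$. This gives
\[
\frac{|C_{k+1}|}{\sqrt{D_{k+1}}}\le\Big(1-\frac\gamma3\Big)\frac{|C_k|}{\sqrt{D_k}}+\frac{10\gamma U_k+2\gamma^2|B_k|+10\gamma^2R_k}{\sqrt{D_k}} .
\]
Take Euclidean norms over all $k<K-1$ and all nodes. Since $C_0=0$, we get
\[
\norm{C}_*\le(1-\gamma/3)\norm{C}_*+10\gamma\norm{U}_*+2\gamma^2\norm{B}_*+10\gamma^2\norm{R}_* .
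\]
Rearranging and applying \eqref{eq:err} proves the lemma.
\end{proof}

\subsection{Submodular maximization}
We now show that the potential of some run almost does not decrease. Let $Z=\eta\cdot\OPT$. Lemma~\ref{lem:basic}(a) gives $\sum_vr_v\le2\OPT/\eta$. Since $D_k\le\omega_kr$, $\rho_0\le1/2$ and $\nu,\beta\le\eta^2$, we have
\begin{equation}\label{eq:small}
\beta\sum D\le Z,\qquad\norm{R}_*^2\le\sum R\le Z .
\end{equation}

\begin{lemma}\label{lem:run}
There is a lag $0\le\ell<L$ with $\Phi(m_K,\rho_{K-\ell})\ge\Phi(m_0,\rho_{-\ell})-4Z$.
\end{lemma}
\begin{proof}
Let $\Psi=\sum_{\ell<L}\pi_\ell\big(\Phi(m_K,\rho_{K-\ell})-\Phi(m_0,\rho_{-\ell})\big)$. The weights sum to $1-\nu\ge1/2$, so it suffices to prove $\Psi\ge-2Z$.

By \eqref{eq:ratio}, Lemma~\ref{lem:dg} applies to step $k$ of the run with lag $\ell$, with $\mu=\omega_ky_k$ and $\omega=\omega_{k-\ell}$. Integrating and summing gives
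\[
2\Psi\ge2\sum B'y-\Big\lVert\sum_k(A'_k-S'_ky_k)\Big\rVert_1 .
\]
By the definition of $e$, we have $\sum_k(A'_k-S'_ky_k)=\sum_k(P_k-S_ky_k)+e_K$. By \eqref{eq:rule}, $|P-Sy|\le\frac43Py+\beta S$ in every step and coordinate. Moreover $\beta\sum S\le2Z$.

To bound $e_K$, note that the boxes in the definition of $D_{K-1}$ have radius at most $\eta$. They therefore lie in $[\frac1{16},\frac{15}{16}]^V$, and Lemma~\ref{lem:basic}(a) gives $\sum_vg_v\le32\OPT$ on each of them. As $\omega_{K-1}\le\eta$, we get $\norm{e_K}_1\le6\gamma\sum_vD_{K-1,v}\le6\gamma\cdot33Z\le Z$.

Let $\Gamma=\sum Py\ge0$. These bounds and Cauchy--Schwarz give
\begin{equation}\label{eq:Psi}
2\Psi\ge2\sum B'y-\tfrac43\Gamma-3Z\ge\tfrac23\Gamma-2\norm{y}\,\norm{B'-P}_*-3Z .
\end{equation}
It remains to show that the surplus $\Gamma$ covers the middle term.

Since $P=B+C+e$, \eqref{eq:size} and \eqref{eq:err} give $|P-B|\le16\gamma D$. Using \eqref{eq:size} again, we get $|P|\le3D$ and $D\le2S+|P|+2R$. By \eqref{eq:rule}, both $Sy^2$ and $|P|y^2$ are at most $Py$. Hence $\norm{y}^2\le3\Gamma+2Z$, and the quantity $\Lambda=\norm{y}+\sqrt Z$ satisfies
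\[
\Lambda^2\le6(\Gamma+Z).
\]
In both cases of \eqref{eq:rule} we have $|P|\le4D|y|+2\beta D$. So $\norm{P}_*\le4\Lambda$ by \eqref{eq:small}, and
\[
\norm{B}_*\le\norm{P}_*+\norm{e}_*+\norm{C}_*\le5\Lambda+\norm{C}_* .
\]
Lemma~\ref{lem:C} now gives $\norm{C}_*\le120\gamma\Lambda+6\gamma\norm{C}_*$, so $\norm{C}_*\le121\gamma\Lambda$. Therefore
\[
\norm{B'-P}_*\le\norm{U}_*+\norm{C}_*+\norm{e}_*\le133\gamma\Lambda .
\]
The middle term of \eqref{eq:Psi} is thus at most $266\gamma\Lambda^2\le1596\gamma(\Gamma+Z)\le(\Gamma+Z)/6$. We conclude that $2\Psi\ge\Gamma/2-4Z\ge-4Z$.
\end{proof}

Consider the two ends of this run. Its first box has center $\frac12\one$ and radius at least $1/2-2\eta$. Applying Lemma~\ref{lem:basic}(b) to $O$, $\emptyset$ and $V$ gives
\[
\Phi(m_0,\rho_{-\ell})\ge(1-4\eta)\Big(\OPT+\frac{f(\emptyset)+f(V)}2\Big)\ge\OPT+\frac{f(\emptyset)+f(V)}2-8Z .
\]
Its last box has radius at most $\eta$ and lies in $[\frac1{16},\frac{15}{16}]^V$, where $\norm{\nabla F}_1\le32\OPT$. Hence $\Phi(m_K,\rho_{K-\ell})\le2F(m_K)+64Z$. Together with Lemma~\ref{lem:run}, this yields
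\[
2F(m_K)\ge\OPT+\frac{f(\emptyset)+f(V)}2-76Z .
\]
Since $38\eta\le\epsilon$, we have proved our main result.

\begin{theorem}\label{thm:main}
For every graph and every nonnegative local submodular function $f$, Algorithm~\ref{alg:main} deterministically computes a point $x\in[0,1]^V$ with
\[
F(x)\ge\Big(\frac12-\epsilon\Big)\OPT+\frac{f(\emptyset)+f(V)}4 .
\]
It takes $O(\log^2(1/\epsilon))$ rounds and uses messages of $O(\log(1/\epsilon))$ bits. If each node $v$ then joins the solution independently with probability $x_v$, the result is an expected $(1/2-\epsilon)$-approximation.
\end{theorem}

\subsection{Beyond one half}
Suppose that the nodes know a bound $2\le\Delta\le n$ on the degrees. Before running Algorithm~\ref{alg:main}, we fix a few nodes by the randomized rule of~\cite{BFNS15}.

This rule maintains sets $X\subseteq Y$, initially $\emptyset$ and $V$. A \emph{greedy step} at $v\in Y\setminus X$ computes $a=\partial_vf(X)$, $b=-\partial_vf(Y)$ and $w=a^++b^+$. It adds $v$ to $X$ with probability $a^+/w$, and otherwise removes $v$ from $Y$. If $w=0$, it adds $v$. As observed in~\cite{CLS17,KS18}, the steps of nonadjacent nodes may be executed together and analyzed one at a time.

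\begin{algorithm}[htbp]
\caption{\texttt{HeadStart}$(\Delta)$}\label{alg:head}
\DontPrintSemicolon
each node independently takes label $1$ or $2$, each with probability $p=1/(8\Delta)$, and label $0$ otherwise\;
\For{$j$ from $1$ to $2$}{
each node with label $j$ that has no neighbor with label $j$ makes a greedy step and tells its neighbors the outcome\;
}
\end{algorithm}

Let $O^*=(O\cup X)\cap Y$, and let $\Phi(X,Y)=f(O^*)+\frac12(f(X)+f(Y))$ be the discrete potential. Put $\alpha=10^{-5}\Delta^{-3}$.

\begin{lemma}\label{lem:head}
After Algorithm~\ref{alg:head}, $\mathbb E[\Phi(X,Y)]\ge(1+\alpha)\OPT$.
\end{lemma}
\begin{proof}
Consider a greedy step at $v$, and let $\lambda=o_v\partial_vf(O^*)$. If $w=0$, then $a=b=\lambda=0$ and $\Phi$ does not change. We read $0/0$ as $0$ below. If $v\in O$, then $\lambda\le a$, and the expected increase of $\Phi$ is
\begin{equation}\label{eq:gain}
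\frac{(a^+)^2+(b^+)^2-2b^+\lambda}{2w}\ \ge\ \frac{(a^+-\lambda^+)^2+(b^+-\lambda^+)^2}{2w}.
\end{equation}
The same lower bound holds for $v\notin O$, by exchanging $a$ and $b$. In particular, no step decreases $\Phi$ in expectation. Let $\mathcal G$ be the total expected increase.

Let $a_v,b_v,w_v,\lambda_v$ denote the initial values. We have $\lambda_v\ge0$, because $O$ is optimal. Define $\tau_v=|a_v^+-\lambda_v|+|b_v^+-\lambda_v|$. Node $v$ acts in the first iteration with probability at least $p/2$, and then it gains at least $\tau_v^2/(4w_v)$.

Call $u$ \emph{balanced} if $\tau_u<w_u/2$. Then $a_u,b_u>w_u/4$, so in the first iteration each outcome of its step has probability at least $1/4$. We show that a balanced node creates a gain for its neighbors. Suppose that $u\notin O$; the other case follows by considering the function $X\mapsto f(V\setminus X)$. Let $Q=N(u)\cap O$. For $v\in Q$, call $(u,v)$ a \emph{pair} and put
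\[
\lambda_{uv}=\partial_vf(O\cup\{u\}),\qquad\tau_{uv}=|b_v^+-\lambda_{uv}^+| .
\]
Locality gives $\partial_uf(Q)=\partial_uf(O)\le0$. By submodularity,
\[
\sum_{v\in Q}\lambda_{uv}\le\sum_{v\in Q}\partial_vf(Q\cup\{u\})\le f(Q\cup\{u\})-f(\{u\})\le f(Q)-f(\emptyset)-a_u\le\sum_{v\in Q}a_v-a_u .
\]
We have $a_v\le b_v^++\tau_v$. We also have $b_v^+-\lambda_{uv}\le2\tau_{uv}$. This is clear if $\lambda_{uv}\ge0$, and otherwise it follows from $\lambda_{uv}\ge-b_v^+$. Hence
\[
w_u/4\le a_u\le\sum_{v\in Q}(\tau_v+2\tau_{uv}).
\]
A node that is not balanced has $w_u\le2\tau_u$. Summing over all nodes, and including the pairs from the symmetric case, we get
\begin{equation}\label{eq:W}
W:=\sum_uw_u\le5\Delta\sum_v\tau_v+8\sum_{\text{pairs}}\tau_{uv}.
\end{equation}

Fix a pair $(u,v)$, again with $u\notin O$. With probability at least $p^2(1-4\Delta p)=p^2/2$, node $u$ has label $1$, node $v$ has label $2$, and all their other neighbors have label $0$. Given this, $u$ joins $X$ with probability at least $1/4$. The step at $v$ then has $b=b_v$, $\lambda=\lambda_{uv}$ and $w\le w_v$, so by \eqref{eq:gain} it gains at least $\tau_{uv}^2/(2w_v)$. For a fixed $v$, these events are disjoint for different $u$. Thus
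\[
\mathcal G\ge\frac p8\sum_v\frac{\tau_v^2}{w_v}+\frac{p^2}{16}\sum_{\text{pairs}}\frac{\tau_{uv}^2}{w_v}.
\]
Each $v$ is the second entry of at most $\Delta$ pairs. Cauchy--Schwarz therefore gives
\[
\sum_v\tau_v\le8\sqrt{\Delta W\mathcal G},\qquad\sum_{\text{pairs}}\tau_{uv}\le32\sqrt{\Delta^3W\mathcal G}.
\]
Substituting into \eqref{eq:W} gives $W\le296\sqrt{\Delta^3W\mathcal G}$, so $\mathcal G\ge\alpha W$. Finally, $W\ge\sum_{v\in O}a_v\ge\OPT-f(\emptyset)$, and therefore
\[
\mathbb E[\Phi(X,Y)]\ge\OPT+f(\emptyset)/2+\alpha(\OPT-f(\emptyset))\ge(1+\alpha)\OPT.\qedhere
\]
\end{proof}

After Algorithm~\ref{alg:head}, consider the function $I\mapsto f(X\cup I)$ on subsets of $Y\setminus X$. It is nonnegative, submodular and local on the induced subgraph, and each remaining node knows its new marginal function. Its maximum lies between $f(O^*)$ and $\OPT$. Its values on the empty set and on the full set are $f(X)$ and $f(Y)$.

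We apply Theorem~\ref{thm:main} to this function with $\epsilon=\alpha/4$, and add $X$ to the output. Given $X$ and $Y$, the expected value is at least $\Phi(X,Y)/2-\alpha\OPT/4$. By Lemma~\ref{lem:head}, the overall expected value is at least $(1/2+\alpha/4)\OPT$. The messages have $O(\log\Delta)$ bits. This proves the following.

\begin{theorem}\label{thm:beyond}
For every nonnegative local submodular function on a graph with a known degree bound $\Delta$, an expected $(1/2+\Omega(\Delta^{-3}))$-approximation can be computed in $O(\log^2\Delta)$ CONGEST rounds, using private randomness and no coloring.
\end{theorem}

\subsection{Distributed derandomization}\label{sec:det}
The point $x$ of Theorem~\ref{thm:main} is computed deterministically, and each node knows the coordinates of its neighbors. We round it by conditional expectations, as in~\cite{KS18}. Given a legal coloring, we process one color class per round. Each node $v$ of the class sets $x_v=1$ if $\partial_vF(x)\ge0$ and $x_v=0$ otherwise, and announces its choice. The function $F$ is affine in the coordinates of an independent set, so it never decreases.

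\begin{theorem}\label{thm:detcolor}
For every nonnegative local submodular function, given a legal $c$-coloring, a $(1/2-\epsilon)$-approximation can be computed deterministically in $O(c+\log^2(1/\epsilon))$ CONGEST rounds.
\end{theorem}

For a sum of small terms, a defective coloring is enough. We say that $f$ has \emph{rank} $q$ if it is given as $f=\sum_jf_j$, where each $f_j$ is nonnegative and submodular, depends only on a clique $Q_j$ of at most $q$ nodes, and is known to the nodes of $Q_j$. We assume that the nodes know $q$. Such a function is local. Weighted Max-DiCut has rank $2$, with one term for each arc.

Let $\mu_j=\max f_j$. Lemma~\ref{lem:basic}(b) with $\xi=1/2$, applied to each term, gives $\sum_j\mu_j\le4F(\frac12\one)\le4\OPT$. Give each edge $\{u,v\}$ the weight $\sum_{j:\,u,v\in Q_j}\mu_j$. The total weight is then at most $2q^2\OPT$. Apply Lemma~\ref{lem:gk} with $c=\lceil8q^2/\epsilon\rceil$, and discard every term whose clique contains a monochromatic edge. All nodes of the clique can detect this. The maxima of the discarded terms sum to at most $\epsilon\OPT/2$.

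Let $\tilde f\le f$ be the sum of the remaining terms, and let $\tilde F$ be its multilinear extension. Compute $x$ for $f$ by Theorem~\ref{thm:main}, with accuracy $\epsilon/2$. Then $\tilde F(x)\ge(1/2-\epsilon)\OPT$. The function $\tilde F$ is affine in the coordinates of each color class. So the rounding above, applied to $\tilde F$, finds in $c$ rounds a set $X$ with $f(X)\ge\tilde f(X)\ge\tilde F(x)$.

\begin{theorem}\label{thm:detrank}
For every function of rank $q$, a $(1/2-\epsilon)$-approximation can be computed deterministically in $O(q^2/\epsilon+\log^*n)$ CONGEST rounds. In particular, $O(1/\epsilon+\log^*n)$ rounds suffice for weighted Max-DiCut.
\end{theorem}

\begin{thebibliography}{99}\small

\bibitem{BE19}
\'E.~Bamas and L.~Esperet. Local approximation of the maximum cut in regular graphs. In \emph{WG}, 2019. arXiv:1902.04899.

\bibitem{BFNS15}
N.~Buchbinder, M.~Feldman, J.~Naor and R.~Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. \emph{SIAM J. Comput.}, 44(5), 2015.

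\bibitem{CLS17}
K.~Censor-Hillel, R.~Levy and H.~Shachnai. Fast distributed approximation for Max-Cut. In \emph{ALGOSENSORS}, 2017. arXiv:1707.08496.

\bibitem{CFK19}
L.~Chen, M.~Feldman and A.~Karbasi. Unconstrained submodular maximization with constant adaptive complexity. In \emph{STOC}, 2019. arXiv:1811.06603.

\bibitem{ENV18}
A.~Ene, H.~L.~Nguyen and A.~Vladu. A parallel double greedy algorithm for submodular maximization. arXiv:1812.01591, 2018.

\bibitem{FGGKR23}
S.~Faour, M.~Ghaffari, C.~Grunau, F.~Kuhn and V.~Rozho\v{n}. Local distributed rounding: Generalized to MIS, matching, set cover, and beyond. In \emph{SODA}, 2023. arXiv:2209.11651.

\bibitem{FMV11}
U.~Feige, V.~S.~Mirrokni and J.~Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM J. Comput.}, 40(4), 2011.

\bibitem{GK21}
M.~Ghaffari and F.~Kuhn. Deterministic distributed vertex coloring: Simpler, faster, and without network decomposition. In \emph{FOCS}, 2021. arXiv:2011.04511.

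\bibitem{KS18}
K.~Kawarabayashi and G.~Schwartzman. Adapting local sequential algorithms to the distributed setting. In \emph{DISC}, 2018. arXiv:1711.10155.

\bibitem{LLV20}
W.~Li, P.~Liu and J.~Vondr\'ak. A polynomial lower bound on adaptive complexity of submodular maximization. In \emph{STOC}, 2020. arXiv:2002.09130.

\bibitem{RS13}
A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. In \emph{COLT}, 2013.

\bibitem{SSSV25}
R.~R.~Saxena, N.~G.~Singer, M.~Sudan and S.~Velusamy. Streaming algorithms via local algorithms for maximum directed cut. In \emph{SODA}, 2025. arXiv:2411.18829.

\bibitem{Const27}
\emph{Unconstrained submodular maximization in a constant expected number of query rounds.} Preprint, arXiv:2612.46924.

\end{thebibliography}
\end{document}
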